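# A Direct Hardness Proof for Minimum Description Length Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Description Length (MDL) principle scores a Boolean matrix factorization by the number of bits needed for its factors and its errors. Miettinen and Vreeken showed that minimizing this score under their Naïve Indices encoding is NP-hard when one factor matrix is given. Their proof imports the hardness of error minimization, and then amplifies the errors until they outweigh the cost of the factors.

In this paper we prove the theorem by one short reduction from Vertex Cover, with no amplification. On our instances a single factor matrix minimizes both parts of the score, so the two parts never have to be compared. The proof applies already to data of Boolean rank 1, and carries over to three further encodings.

**Keywords:** Boolean Matrix Factorization, Minimum Description Length, NP-hardness, Vertex Cover

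## 1 Introduction

Suppose we have binary data and a list of patterns, and want to describe each column of the data as a union of some of these patterns. In Boolean matrix factorization (BMF), the data is a matrix $\mathbf A$, the patterns are the columns of a matrix $\mathbf B$, and our choices form a matrix $\mathbf C$. Which choices are best? By the MDL principle, they are those for which $\mathbf C$ and the remaining errors together take the fewest bits.

Miettinen and Vreeken (2012, Theorem 2) proved that finding such a $\mathbf C$ is NP-hard for their Naïve Indices encoding. The apparent obstacle in proving this is a trade-off: a matrix that makes more errors may be cheaper to write down, and so may win overall.

We avoid this trade-off. When all columns of $\mathbf A$ are equal, the error is minimized by making the same best choice in every column. The resulting $\mathbf C$ has constant rows, and no matrix is cheaper to encode. It therefore suffices to make one column hard, which we do with the incidence matrix of a graph. The only outside result we use is the NP-hardness of Vertex Cover.

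Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 recalls the encoding and gives the proof. We discuss its scope in Section 5 and conclude in Section 6.

## 2 Related Work

Miettinen and Vreeken (2012) develop six encodings for BMF and use them for model order selection. A broader overview of BMF is given by Miettinen and Neumann (2020).

The only earlier proof of the theorem that we know is that of Miettinen and Vreeken, and it has two stages. The first is a cited result: given $\mathbf A$ and $\mathbf B$, minimizing the number of errors is NP-hard (Miettinen, 2008, 2009). That result comes from Positive-Negative Partial Set Cover, whose hardness is in turn derived from Red-Blue Set Cover (Carr et al., 2000). The second stage is a further reduction. It shows that the encoded lengths of two $k$-by-$m$ factor matrices differ by at most $km$ bits, stacks $km$ copies of the instance, and checks that one replicated error then costs more than this difference.

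The construction closest to ours comes from learning theory. Angluin and Laird (1988) reduce Vertex Cover to finding a monotone conjunction that disagrees with the fewest examples, turning vertices into examples of one label and edges into examples of the other. Diochnos (2026, Theorem 4.16) gives a recent exposition, and Kearns et al. (1994) use a related reduction from Set Cover. Up to complementation and the multiplicities of the examples, each column of our instance is the Angluin–Laird gadget. Completing a partial cover by one vertex per missed edge is also standard. What we add is the observation that this gadget, placed in identical columns, proves hardness of the description length directly, so that the second stage is not needed at all.

## 3 Notation

All matrices are Boolean. We write $|\mathbf X|$ for the number of 1s in $\mathbf X$, and $\oplus$ for the entrywise exclusive or. For an $n$-by-$k$ matrix $\mathbf B$ and a $k$-by-$m$ matrix $\mathbf C$, the Boolean product is given by $(\mathbf B\circ\mathbf C)_{ij}=\bigvee_{l=1}^k b_{il}c_{lj}$. The $j$th row of $\mathbf C$ is $\mathbf c_j$.

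Logarithms are binary, and $h(p)=-p\log p-(1-p)\log(1-p)$ is the binary entropy, with $0\log 0=0$. Thus $h\ge 0$ on $[0,1]$, and $h(0)=h(1)=0$.

A *vertex cover* of a graph is a set of vertices containing an endpoint of every edge. Finding a vertex cover of minimum size is NP-hard (Karp, 1972).

## 4 MDL for BMF

We first state the objective, and then show that it is hard to minimize.

### 4.1 Encoding BMF, a brief primer

An $n$-by-$m$ matrix $\mathbf A$ is described by factors $\mathbf B$ and $\mathbf C$, together with the error matrix $\mathbf E=\mathbf A\oplus(\mathbf B\circ\mathbf C)$. The Naïve Indices encoding length (Miettinen and Vreeken, 2012, Eqs. 5.2, 5.3, 5.7 and 5.9) is

$$
L_{\mathbb N}(n)+L_{\mathbb N}(m)+L(k)+L(\mathbf B)+L(\mathbf C)+L_i(\mathbf E),
$$

where the first four terms depend only on the dimensions and on $\mathbf B$, and

$$
L(\mathbf C)=k\log m+m\sum_{j=1}^k h\!\left(\frac{|\mathbf c_j|}{m}\right),
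\qquad
L_i(\mathbf E)=\log(mn)+|\mathbf E|\log(mn).
$$

For given $\mathbf A$ and $\mathbf B$, minimizing the encoding length is hence the same as minimizing

$$
\ell(\mathbf C)=m\sum_{j=1}^k h\!\left(\frac{|\mathbf c_j|}{m}\right)+|\mathbf E|\log(mn). \tag{4.1}
$$

The first term is non-negative, and it is zero when every row of $\mathbf C$ is constant.

### 4.2 Computational Complexity

**Theorem 1** (Miettinen and Vreeken, 2012). *The following problem is NP-hard: on input $\mathbf A\in\{0,1\}^{n\times m}$ and $\mathbf B\in\{0,1\}^{n\times k}$, find a matrix $\mathbf C\in\{0,1\}^{k\times m}$ that minimizes the Naïve Indices encoding length.*

*Proof.* We reduce from Vertex Cover. Let $G=(V,F)$ be a graph with at least one edge, and let $\mathbf M$ be its $|F|$-by-$|V|$ edge–vertex incidence matrix. Put $k=m=|V|$ and $n=|F|+|V|$, and let

$$
\mathbf A=\begin{pmatrix}\mathbf 1\\ \mathbf 0\end{pmatrix},
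\qquad
\mathbf B=\begin{pmatrix}\mathbf M\\ \mathbf I\end{pmatrix}.
$$

Here $\mathbf 1$, $\mathbf 0$ and $\mathbf I$ are all-ones, all-zeros and identity blocks. The upper blocks have one row per edge, and the lower blocks one row per vertex.

Read a column of $\mathbf C$ as the indicator vector of a set $S\subseteq V$. The same column of $\mathbf B\circ\mathbf C$ has its 1s at the edges that meet $S$ and at the vertices of $S$. The number of errors in this column is therefore

$$
|S|+|\{e\in F: e\cap S=\emptyset\}|. \tag{4.2}
$$

Let $\mathbf C^*$ minimize $\ell$, and let $\mathbf E^*$ be its error matrix. Take the set $S$ of a column with the fewest errors, and add one endpoint of each edge that $S$ misses. This gives, in polynomial time, a vertex cover $U$, and $m|U|\le|\mathbf E^*|$ by (4.2).

Now let $W$ be any vertex cover, and let every column of $\mathbf C_W$ be the indicator vector of $W$. The rows of $\mathbf C_W$ are constant, and by (4.2) it makes exactly $m|W|$ errors. So (4.1) gives

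$$
m|U|\log(mn)\;\le\;\ell(\mathbf C^*)\;\le\;\ell(\mathbf C_W)\;=\;m|W|\log(mn). \tag{4.3}
$$

As $mn>1$, we have $|U|\le|W|$. Hence $U$ is a minimum vertex cover. $\square$

**Example 1.** Let $G$ be the path with edges $uv$ and $vw$, so that $n=5$ and $k=m=3$. A column choosing $\{u\}$ makes two errors, in the rows of $u$ and $vw$, and is completed to a cover of size two. A column choosing $\{v\}$ errs only in the row of $v$. Choosing $\{v\}$ in all three columns attains the minimum, $\ell=3\log 15\approx 11.72$ bits. $\Diamond$

## 5 Discussion

The hard instances are very restricted: $\mathbf A$ has Boolean rank 1, and $\mathbf B$ has at most two 1s per row. The argument does not depend on the value of $m$, and works even for $m=1$. We took $m=k$ because the encoding of $k$ is designed for $k\le\min(n,m)$. Transposing the matrices covers the case where $\mathbf C$ is given and $\mathbf B$ is sought.

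Because the proof never weighs the cost of $\mathbf C$ against that of $\mathbf E$, the exact price of an error matters little. Consider three further encodings of Miettinen and Vreeken (2012): Naïve Factors, Naïve XOR, and Naïve XOR DtM. Up to terms independent of $\mathbf C$, each has the form $r(\mathbf C)+f(|\mathbf E|)$. For the first two, $r$ is the entropy term of (4.1), and for the third it is $\sum_j\log\binom{m}{|\mathbf c_j|}$. If $\mathbf A$ has $N>1$ entries, then $f(t)$ is, respectively, a positive multiple of $t$, $N h(t/N)$, and $\log\binom Nt$.

**Corollary 1.** *Theorem 1 also holds for Naïve Factors, Naïve XOR, and Naïve XOR DtM.*

*Proof.* Append $n$ all-zero rows to both matrices of the reduction. The errors are unchanged, and now occupy at most half of the $N$ entries of the enlarged $\mathbf A$. In each case $f$ is strictly increasing on $\{0,\dots,N/2\}$, while $r$ is non-negative and vanishes on matrices with constant rows. Let $\mathbf C^*$ minimize the new objective, and define $U$ and $W$ as before. In place of (4.3) we get

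$$
f(m|U|)\le r(\mathbf C^*)+f(|\mathbf E^*|)\le f(m|W|),
$$

and so $|U|\le|W|$. $\square$

We make no claim about the two Typed XOR encodings, whose error cost is not a function of $|\mathbf E|$ alone. We also note that Miettinen (2008) obtains strong inapproximability for the error itself. Our reduction does not recover that result, and Theorem 1 does not need it.

## 6 Conclusion

We proved, directly from Vertex Cover, that minimizing the Naïve Indices description length with one factor matrix given is NP-hard. With identical data columns, one matrix is both the most accurate and the cheapest to encode. This removes the intermediate covering problems, the bound on the cost of the factors, and the amplification of the errors.
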